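\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amsfonts,hyperref}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}

\title{Sharp Constants and Class-Wise Rates for Selective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selective learning, in which a learner watches an arbitrary sequence of $n$ data points, commits once to a model and a future window, and is compared with the best model on that window. Qiao and Valiant~\cite{QV21} achieved an excess risk of $O((\log\log m+\log\log n)/\log n)$ for $m$ models.

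We find the exact leading term. For $m\ge3$ and $\ln\ln m=o(\ln n)$, the minimax excess risk is
\[
  \Big(1-\frac2m+o(1)\Big)\frac{\ln\ln m+\ln\ln n}{\ln n}.
\]
It is attained by a new algorithm that uses the data to decide when to stop. This is necessary: for learners that fix their window in advance, the optimal constant is $1-1/m$. When $(\ln m)^{k-1}\ll n\ll(\ln m)^k$ for a fixed integer $k$, the risk tends to $1/k$.

We also go beyond cardinality. For \emph{every} binary class with at least three models and Littlestone dimension $d$, the optimal excess risk is $\Theta(\min\{1,(\log d+\log\log n)/\log n\})$.
\end{abstract}

\section{Introduction}

We consider a learner that deploys one model, once, on a stream that obeys no statistical assumption. Its only advantage is that it decides when the deployment starts and how long it lasts. This freedom is enough to compete with the best model for the deployment period, because a long bounded sequence cannot fluctuate at all timescales~\cite{Dru13,QV19}.

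The price is a stream whose length is exponential in the inverse of the target excess risk. A constant factor in the risk is therefore a power of the required stream length, and a bound up to constants leaves that length uncertain by an arbitrary polynomial. It also cannot tell whether it helps to look at the data before choosing the window. In this work we determine the constant, with and without this ability. We then identify the property of an individual class of classifiers that governs its rate.

\subsection{Problem Setting}

Each model $f$ in a class $\F$ has a loss $\ell_f(z)\in[0,1]$ on each data point $z$. The following problem is due to \cite{QV19,QV21}.

\begin{problem}[Selective Learning]
A sequence $z_1,\dots,z_n$ is fixed in advance and revealed in order. Exactly once, having seen $t<n$ points, a randomized learner names a length $w\in[n-t]$ and a model $\hat f\in\F$. Its excess risk is
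$\frac1w\sum_{s=t+1}^{t+w}\ell_{\hat f}(z_s)-\inf_{f\in\F}\frac1w\sum_{s=t+1}^{t+w}\ell_f(z_s)$.
The learner is \emph{non-adaptive} if $(t,w)$ does not depend on the data.
\end{problem}

\begin{definition}[Minimax Excess Risk]
$R(\F,n)$ is the infimum over learners of the worst-case expected excess risk, and $R_m(n)$ is its supremum over all problems with $m$ models. Restricting to non-adaptive learners defines $\Rna(\F,n)$ and $\Rna_m(n)$.
\end{definition}

When studying $R_m$ and $\Rna_m$, we identify $z_s$ with its loss vector $x_s\in[0,1]^m$. Both quantities are non-decreasing in $m$, since coordinates can be duplicated.

\begin{definition}[Littlestone Dimension~\cite{Lit88}]
A \emph{binary class} is a set of functions $\mathcal X\to\{\pm1\}$, with the zero-one loss. It \emph{shatters} a complete binary tree of depth $d$, whose internal nodes carry points of $\mathcal X$ and have outgoing edges labeled $+1$ and $-1$, if the labeled points along each root-to-leaf path agree with some function in the class. Its Littlestone dimension is the supremum of such $d$.
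\end{definition}

\subsection{Overview of Results}

\paragraph{The exact leading term.} Throughout, let $\Lambda\coloneqq\ln\ln m+\ln\ln n$. Our main theorem is uniform in the number of models.

\begin{theorem}\label{thm:main}
There are absolute constants $C,n_0$ such that for all $m\ge2$ and $n\ge n_0$, both
\[
 \Big|R_m(n)-\Big(1-\frac2m\Big)\frac{\Lambda}{\ln n}\Big|
 \qquad\text{and}\qquad
 \Big|\Rna_m(n)-\Big(1-\frac1m\Big)\frac{\Lambda}{\ln n}\Big|
\]
are at most $C\big(\frac{\ln\Lambda}{\ln n}+\frac{\Lambda^2}{\ln^2n}\big)$.
\end{theorem}

For comparison, the best tuning of the proof of \cite[Theorem 1]{QV21} gives the leading term $(\ln\ln m+2\ln\ln n)/\ln n$. For fixed $m\ge3$, that proof guarantees excess risk $\eps$ at length $(1/\eps)^{(2+o(1))/\eps}$. By Theorem~\ref{thm:main}, the necessary and sufficient length is $(1/\eps)^{(1-2/m+o(1))/\eps}$. For three models, this is essentially the sixth root.

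The two constants have a simple origin. The learner spreads over many timescales the gap between the mean loss and the minimum loss of the $m$ models. This gap can be as large as $1-1/m$, but it is at most $1-2/m$ if two models tie for the lead. An adaptive learner can wait for a clear leader and follow it, so the adversary has to maintain a tie. Section~\ref{sec:upper} turns this into an algorithm, and Appendix~\ref{sec:lower} proves the lower bounds.

\paragraph{A staircase for very large classes.} When $n$ is polynomial in $\ln m$, the risk does not vanish, and its limit is a step function of the exponent.

\begin{theorem}\label{thm:stair}
Fix an integer $k\ge1$. If $m\to\infty$, $n/(\ln m)^{k-1}\to\infty$ and $n/(\ln m)^k\to0$, then $R_m(n)$ and $\Rna_m(n)$ both tend to $1/k$.
\end{theorem}

\paragraph{The rate of every binary class.} The results above concern the hardest class of a given size. The next one holds for each class separately, including infinite ones.

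\begin{theorem}\label{thm:ldim}
For every binary class $\F$ with $|\F|\ge3$ and Littlestone dimension $d\le\infty$, and every $n\ge n_0$, both $R(\F,n)$ and $\Rna(\F,n)$ are
\[
 \Theta\Big(\min\Big\{1,\frac{\ln d+\ln\ln n}{\ln n}\Big\}\Big),
\]
where $n_0$ and the implied constants are absolute.
\end{theorem}

Since $d\le\log_2|\F|$, the upper bound contains \cite[Theorem 1]{QV21} for binary classes. We prove it in Section~\ref{sec:ldim}. Most of the work is in the lower bound, which is deferred to Appendix~\ref{sec:ldim-lower}.

\subsection{Related Work}

The closest work is that of Qiao and Valiant~\cite{QV21}, who improved their earlier bound of $O(\sqrt{m/\log n})$~\cite{QV19}. Their hybrid exponential weights algorithm runs an online learner on blocks of a random length, and its analysis telescopes over block lengths. All our algorithms build on this idea. They also proved a lower bound of $\Omega(\min\{1,\log\log m/\log n\})$ when the learner is non-adaptive or $m\ge n^{\omega(\log\log n)}$.

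Selective prediction of averages originates with Drucker~\cite{Dru13}. Telescoping a convex potential over dyadic scales comes from \cite{Dru13,QV19}, and hard instances with a little noise at every scale come from \cite{QV19,QV21}. Liu and Qiao~\cite{LQ25} later studied prediction of averages with restricted stopping times.

From online learning we use the small-loss bound for exponential weights~\cite{FS97} and the randomized proper learner of Hanneke, Livni and Moran~\cite{HLM21}, which follows a non-constructive result of~\cite{RST15}. Descending a shattered tree with random labels is a standard way to prove online lower bounds~\cite{Lit88,BPS09}. We nest such descents across timescales.

\subsection{Discussion}

\paragraph{VC dimension vs Littlestone dimension.} It was shown in~\cite{QV21} that thresholds, of VC dimension one, cannot be selectively learned. Theorem~\ref{thm:ldim} gives the general criterion: the excess risk of a binary class vanishes exactly when its Littlestone dimension is finite. The hypothesis $|\F|\ge3$ is needed for the stated rate, since Theorem~\ref{thm:main} gives $R_2(n)=O(\ln\ln\ln n/\ln n)$.

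\paragraph{Further open problems.} Theorem~\ref{thm:main} does not give the leading term of $R_2(n)$, and Theorem~\ref{thm:stair} does not cover the transitions $n=\Theta((\ln m)^k)$. The convergence in Theorem~\ref{thm:main} is very slow, and it would be interesting to find the second-order term.

\section{The Adaptive Exponential Weights Algorithm}\label{sec:upper}

This section proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:stair} through the following finite statement.

\begin{proposition}\label{prop:upper}
Let $m\ge2$ and $\eta\in(0,1/2]$, and let $k\ge1$ and $T\ge k\ln m/\eta^2$ be integers.
\begin{enumerate}
\item[(a)] If $n\ge T^{k-1}$, then $\Rna_m(n)\le(1-1/m+3\eta)/k$.
\item[(b)] Let $\eps\in(0,1]$ satisfy $k\eps\ge1-2/m+4\eta$, and let $K=\lceil(2/\eps)\ln(1/\eta)\rceil$ and $W=2^KT^k$. If $n\ge4W/\eta^2$, then $R_m(n)\le(1+\eta)\eps$.
\end{enumerate}
\end{proposition}

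Write $x_{t,w}=\frac1w\sum_{s=t+1}^{t+w}x_s$ and $a_+=\max\{a,0\}$. For $x\in[0,1]^m$, let $\min x$ be its smallest coordinate, and define
\[
 \psi(x)=\frac1m\sum_ix(i)-\min x,\qquad
 h_i(x)=\sum_{j\ne i}\big(x(j)-x(i)\big)-(m-2),\qquad
 h(x)=\sum_ih_i(x)_+.
\]
We have $h_i(x)\le x(j)-x(i)$ for each $j\ne i$. Hence $h_i(x)>0$ only if $i$ is the unique minimizer of $x$, and $0\le h\le1$. We view $h$ as measuring how clear the leader is. As $m\psi=m-2+\max_ih_i$,
\begin{equation}\label{eq:psi}
 0\le\psi\le1-\frac2m+\frac hm\le1-\frac1m.
\end{equation}

The algorithm for part (b) forms several weighted \emph{proposals} at each time $t$. A proposal consists of a window length and a possibly random model. Let $\rho=1-\eps/2$.
\begin{itemize}
\item For $0\le j<k$, there is a \emph{coarse} proposal of length $w=2^KT^j$ and weight $1/k$. It draws $r$ uniformly from $\{0,\dots,T-1\}$, and then draws model $i$ with probability proportional to $\exp(-\eta\sum_{q=1}^rx_{t-qw,w}(i))$.
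\item For $0\le s<K$, there is a \emph{fine} proposal of length $w=2^s$ and weight $\frac1{2k}\rho^{K-1-s}h(x_{t-w,w})$. Its model is the first minimizer of $x_{t-w,w}$.
\end{itemize}
The weights are determined by the past data. Their total at any one time is at least $1$ and at most $1+1/(k\eps)\le1/\eta$.

\begin{algorithm2e}[H]
\caption{Adaptive Exponential Weights}\label{alg:main}
\KwIn{Online access to $x_1,\dots,x_n$. Parameters as in Proposition~\ref{prop:upper}(b).}
$M\gets2W/\eta^2$; $S\gets0$; draw $U$ uniformly from $(0,M]$\;
\For{$t=W,W+1,\dots$}{
  Observe the data up to $x_t$\;
  \ForEach{proposal at time $t$, in a fixed order}{
    Add its weight to $S$\;
    \lIf{$S\ge U$}{execute the proposal and halt}
  }
}
\end{algorithm2e}

The next two lemmas bound the cost of the two kinds of proposals by gaps in Jensen's inequality, for $\psi$ and for $h$ respectively.

\begin{lemma}\label{lem:coarse}
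Let $v_1,\dots,v_T\in[0,1]^m$ have average $\bar v$, and let $p_r$ be the distribution with $p_r(i)\propto\exp(-\eta\sum_{q<r}v_q(i))$. Then
\[
 \frac1T\sum_{r=1}^T\big(\langle p_r,v_r\rangle-\min v_r\big)
 \le(1+\eta)\Big[\frac1T\sum_{r=1}^T\psi(v_r)-\psi(\bar v)+\frac{\ln m}{\eta T}\Big].
\]
\end{lemma}

\begin{proof}
Replacing each $v_r$ by $y_r=v_r-(\min v_r)\one\in[0,1]^m$ does not change the distributions. The small-loss bound~\cite[Theorem 2]{FS97} states that
$\sum_r\langle p_r,y_r\rangle\le(\eta\min_i\sum_ry_r(i)+\ln m)/(1-e^{-\eta})$.
Now use $1-e^{-\eta}\ge\eta/(1+\eta)$ and
$\min_i\frac1T\sum_ry_r(i)=\frac1T\sum_r\psi(v_r)-\psi(\bar v)$.
\end{proof}

\begin{lemma}\label{lem:fine}
If $u,v\in[0,1]^m$ and $i$ minimizes $u$, then
$h(u)\,(v(i)-\min v)\le h(u)+h(v)-2h(\frac{u+v}2)$.
\end{lemma}

\begin{proof}
Each convex function $(h_j)_+$ contributes a non-negative amount to the right-hand side. So we may assume that $a=h(u)=h_i(u)$ and $e=v(i)-\min v$ are positive. Then $b=-h_i(v)\ge e$, and $(h_i)_+$ contributes $a-(a-b)_+=\min\{a,b\}\ge\min\{a,e\}\ge ae$.
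\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
For $0\le j<k$, split the first $T^{k-1}$ points into blocks of length $T^j$, and let $\Psi_j$ be the mean of $\psi$ over the block averages. Choose $j$ uniformly, and take a uniform block of length $T^j$ as the window. If $j=k-1$, output a uniform model, whose expected excess risk is $\Psi_{k-1}$. Otherwise, use the distribution of Lemma~\ref{lem:coarse} for the $T$ sub-blocks of the enclosing block of length $T^{j+1}$. The expected excess risk given $j$ is then at most $(1+\eta)(\Psi_j-\Psi_{j+1}+\eta/k)$. By~\eqref{eq:psi}, these $k$ bounds sum to at most $(1+\eta)(\Psi_0+\eta)\le1-1/m+3\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
Let $\lambda_P$ be the weight of a proposal $P$, and $e_P\ge0$ its expected excess risk.

\paragraph{Periodic sequences.} Suppose first that $(x_t)_{t\in\mathbb Z}$ has period $N$. We claim that the proposals at times $0,\dots,N-1$ satisfy
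\begin{equation}\label{eq:periodic}
 \sum_P\lambda_P(e_P-\eps)\le0.
\end{equation}
Let $\Psi(w)$ and $H_s$ be the averages of $\psi(x_{t,w})$ and $h(x_{t,2^s})$ over $t$ modulo $N$. In a coarse proposal at a uniform time $t$, the residue of $t-rw$ is uniform and independent of $r$. Apply Lemma~\ref{lem:coarse} to the $T$ blocks of length $w$ that follow time $t-rw$. It shows that the coarse proposals of length $w$ have average excess risk at most $(1+\eta)(\Psi(w)-\Psi(Tw)+\eta/k)$. By telescoping and~\eqref{eq:psi}, the coarse proposals contribute at most
\[
 \frac{1+\eta}k\big(\Psi(2^K)+\eta\big)-\eps\le\frac{1-2/m+3\eta+H_K}k-\eps
\]
per time step to~\eqref{eq:periodic}. By Lemma~\ref{lem:fine}, the fine proposals contribute at most
\[
 \sum_{s=0}^{K-1}\frac{\rho^{K-1-s}}{2k}\big(2H_s-2H_{s+1}-\eps H_s\big)
 =\frac1k\sum_{s=0}^{K-1}\big(\rho^{K-s}H_s-\rho^{K-s-1}H_{s+1}\big)
 \le\frac{\eta-H_K}k,
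\]
where the last step uses $\rho^K\le\eta$ and $H_0\le1$. The terms $H_K$ cancel, and the assumption on $k\eps$ gives~\eqref{eq:periodic}.

\paragraph{Arbitrary sequences.} Fix $x_1,\dots,x_n$, and let $t^*$ be the time at which $S$ would reach $M$ if the algorithm never halted. Then $t^*<W+M$, so $N\coloneqq t^*+W\le n$, and the algorithm always outputs a valid window. Extend $x_1,\dots,x_N$ periodically. The proposals at times $W\le t\le t^*$ keep their weights and excess risks, since these depend only on $x_{t-W+1},\dots,x_{t+W}$.

Write the probability of executing $P$ as $\lambda'_P/M$. Then $0\le\lambda'_P\le\lambda_P$, and $\lambda'_P=\lambda_P$ at all times $W\le t<t^*$. Only $2W$ other times occur in a period. By~\eqref{eq:periodic} and $e_P\ge0$, the expected excess risk is
\[
 \eps+\frac1M\sum_P\lambda'_P(e_P-\eps)
 \le\eps+\frac\eps M\sum_P(\lambda_P-\lambda'_P)
 \le\eps+\frac\eps M\cdot\frac{2W}\eta=(1+\eta)\eps.\qedhere
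\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:stair}]
Theorem~\ref{thm:main} is trivial if $\Lambda>(\ln n)/10$, so assume otherwise. Let $\eta=1/\Lambda$ and $T=\lceil\Lambda^2\ln m\ln n\rceil$. Then $\ln T=\Lambda+O(\ln\Lambda)$, and $T\ge k\ln m/\eta^2$ whenever $k\le\ln n$. Part (a) with $k=1+\lfloor\ln n/\ln T\rfloor$ gives the bound on $\Rna_m(n)$. In part (b), take
\[
 \eps=\frac{(1-2/m+4\eta)\ln T+2\ln\Lambda}{\ln n-2\ln T},
 \qquad k=\Big\lceil\frac{1-2/m+4\eta}\eps\Big\rceil.
\]
For large $n$ we have $\eps\le1$, $k\le\ln n$, and
\[
 \ln(4W/\eta^2)\le\ln(8\Lambda^2)+\ln T+(\ln n-2\ln T)\le\ln n.
\]
Therefore
$R_m(n)\le(1+\eta)\eps=\frac{(1-2/m)\Lambda+O(\ln\Lambda)}{\ln n}\big(1+O(\Lambda/\ln n)\big)$,
as required. For Theorem~\ref{thm:stair}, part (a) with fixed $\eta$ and $T=\lceil k\ln m/\eta^2\rceil$ gives $\limsup\Rna_m(n)\le(1+3\eta)/k$, and $\eta$ is arbitrary.
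\end{proof}

\section{An Optimal Algorithm for Littlestone Classes}\label{sec:ldim}

We use the following result~\cite[Main Result III]{HLM21}. For a binary class of finite Littlestone dimension $d\ge1$ and a horizon $T\ge3d$, there is an online algorithm that selects a finitely supported distribution over the class before each labeled point, and has expected regret $O(\sqrt{dT\ln(T/d)})$ on every sequence. This algorithm handles single points, so we represent each block by a sample.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ldim}]
Let $T=\lceil d\ln^3n\rceil$. The bound is trivial unless $T\le n$. Put $k=\lfloor\ln n/\ln T\rfloor$, and split the first $T^k$ points into blocks of length $T^j$ for each $0\le j\le k$. Let $L_j\in[0,1]$ be the mean, over these blocks, of the smallest average loss of a model on the block.

Choose uniformly a scale $0\le j<k$, a block of length $T^{j+1}$, and an index $r\in[T]$. The window is the $r$-th sub-block of length $T^j$. Feed the online algorithm one independent uniform point from each of the first $r-1$ sub-blocks, and draw a model from its next distribution.

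The expected loss on the window equals the expected loss on a uniform point from the window. Apply the regret bound to the sequence of all $T$ samples, with the best model for the whole block as the comparator. Given $j$, the expected loss is at most $L_{j+1}+O(1/\ln n)$, while the expected optimal loss on the window is $L_j$. Averaging over $j$ bounds the excess risk by $1/k+O(1/\ln n)=O(\ln T/\ln n)$.
\end{proof}

\appendix

\section{Proof of the General Lower Bounds}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $\gamma\in(0,10^{-3}]$, and let $k\ge1$, $T\ge\gamma^{-3}$ and $3\le n\le T^k$ be integers.
\begin{enumerate}
\item[(a)] If $3\le m\le1/\gamma$ and $T\le\gamma^8k$, then $R_m(n)\ge(1-10\gamma)(1-2/m)/k$.
\item[(b)] If $m\ge2$ and $T\le\gamma^8k$, then $\Rna_m(n)\ge(1-10\gamma)(1-1/m)/k$.
\item[(c)] If $m\ge\gamma^{-4}\ln n$ and $T\le\gamma^4k\ln m$, then $R_m(n)\ge(1-10\gamma)/k$.
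\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:stair}]
Assume again that $\Lambda\le(\ln n)/10$, and let $\gamma=1/\Lambda$. Take $T=\lfloor\Lambda^{-5}\ln m\ln n\rfloor$ if $m\ge\ln^5n$. Otherwise $\Lambda=\ln\ln n+O(\ln\Lambda)$, and we take $T=\lfloor\Lambda^{-9}\ln n\rfloor$. In both cases, $\Lambda-O(\ln\Lambda)\le\ln T\le\Lambda$ and $T\ge\gamma^{-3}$ for large $n$. Let $k=\lceil\ln n/\ln T\rceil\ge(\ln n)/\Lambda$, so that
\[
 \frac1k\ge\frac{\Lambda-O(\ln\Lambda)}{\ln n}-\frac{\Lambda^2}{\ln^2n}.
\]
In the first case, part (c) applies and proves both bounds. In the second, use part (b), and use part (a) with $\min\{m,\lfloor\Lambda\rfloor\}$ models. Dropping models changes $1-2/m$ by $O(1/\Lambda)$. For $m=2$, the adaptive lower bound is trivial.

For Theorem~\ref{thm:stair}, part (c) with fixed $\gamma$ and $T=\lfloor\gamma^4k\ln m\rfloor$ gives $\liminf R_m(n)\ge(1-10\gamma)/k$, and $\gamma$ is arbitrary.
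\end{proof}

We prove each part with a random sequence that does not depend on the learner. It is convenient to speak of \emph{gains}, meaning one minus the loss. Against adaptive learners, we specify a \emph{history} at time $t$ that determines the first $t$ data points. It then suffices to bound the conditional expected excess risk of a fixed window $I=\{t+1,\dots,t+w\}$ and a fixed model, given the history.

For $0\le l\le k$, let $b_l=T^{k-l}$ and $\beta_l=\gamma+(1-\gamma)l/k$. The \emph{level} of the window is the smallest $j\in[k]$ with $b_j\le\gamma^2w$, or $j=k$ if there is none. These definitions give
\begin{equation}\label{eq:scales}
 b_j\le w\le\frac{Tb_j}{\gamma^2},\qquad b_j-1\le\gamma^2w,\qquad
 \sum_{l\le j}\frac w{b_l}\le\frac{2T}{\gamma^2},\qquad
 \frac{\beta_{l-1}}{\beta_l}\ge e^{-1/(k\gamma)}.
\end{equation}

\subsection{Few Models and Adaptive Learners}

We keep two models in the lead, and occasionally displace one of them at each timescale. A learner that sees a displacement could exploit the predictable return to the earlier state. To prevent this, a displacement is followed by another one with the much larger probability $\gamma$. We state the construction in a general form for reuse in Appendix~\ref{sec:ldim-lower}. Permutations act linearly on $\mathbb R^m$ by $\tau\one_A=\one_{\tau A}$.

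\begin{lemma}\label{lem:perm}
Assume the hypotheses of Proposition~\ref{prop:lower}(a), and let $A=\{1,2\}$ and $\delta\in[\gamma,1]$. Let $\nu$ be a distribution over non-identity permutations of $[m]$ such that:
\begin{enumerate}
\item[(i)] $\tau A\cap A\ne\emptyset$ for every $\tau$ in the support of $\nu$;
\item[(ii)] $\E_{\tau\sim\nu}\tau$ acts as multiplication by $1-\delta$ on a subspace $V$ that contains $\one_A-\frac2m\one$ and is invariant under the support of $\nu$.
\end{enumerate}
Then there are random sets $A(1),\dots,A(n)$, each the image of $A$ under a product of permutations in the support of $\nu$, such that every learner has expected excess risk at least $(1-10\gamma)(1-2/m)/k$ on the gain vectors $\one_{A(s)}$.
\end{lemma}

Proposition~\ref{prop:lower}(a) follows by taking $\nu$ uniform over transpositions, $V=\one^\perp$ and $\delta=2/(m-1)$.

\begin{proof}
Let $\theta=1-2/m\ge1/3$. By (ii), $\E\one_{\tau A}=\frac2m\one+(1-\delta)(\one_A-\frac2m\one)$, so
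\begin{equation}\label{eq:displace}
 \Pr_{\tau\sim\nu}[i\notin\tau A]\ge\delta\theta\quad\text{for every }i\in[m].
\end{equation}

\paragraph{The hard instance.} For $l\in[k]$, let
\[
 q_l=\frac{1-\gamma}{k\beta_l\delta}\le\frac1{k\gamma^2}\le\gamma,\qquad
 \pi_l=\frac{(1-\gamma)q_l}{1-q_l}\in[(1-\gamma)q_l,\,q_l].
\]
We run independent Markov chains $\sigma_1,\dots,\sigma_k$ on permutations, started at the identity. Chain $l$ is \emph{calm} when it equals the identity. At each step it \emph{rings} with probability $1/b_l$, and otherwise keeps its value. On ringing, it \emph{draws} a fresh value from $\nu$ with probability $\pi_l$ if it is calm, and with probability $\gamma$ if it is not. A ring without a draw resets it to the identity. Put $A_l(s)=\sigma_1(s)\cdots\sigma_l(s)A$ and $A(s)=A_k(s)$.

Fix the history of all chains up to time $t$, a window $I$ of level $j$, and a model $i$. Let $\mathcal R$ be the conditional expected excess risk.

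\paragraph{Average out the fast chains.} The stationary law of chain $l$ is $\nu$ with probability $q_l$ and the identity otherwise. Its mean acts on $V$ as $1-q_l\delta=\beta_{l-1}/\beta_l$. From any state, the chain moves to the identity with probability at least $1/(2b_l)$. Hence its total variation distance from stationarity after $s$ steps is at most $(1-1/(2b_l))^s$, and these distances sum to at most $2b_l$.

Now condition on the trajectories of chains $1,\dots,l$. If the remaining chains were stationary, the expected gain vector at time $s$ would be $\beta_l\one_{A_l(s)}+(1-\beta_l)\frac2m\one$. Summed over $I$, the error in each coordinate is at most $\sum_{l'>l}2b_{l'}\le4b_l/T$. Since excess risk is non-negative, for each $l\in[k]$,
\begin{equation}\label{eq:average}
 w\mathcal R\ge\E\Big[\Big(\beta_lD_l-\frac{8b_l}T\Big)_+\Big],
 \qquad D_l\coloneqq\max_{i'}\sum_{s\in I}\big(\one_{A_l(s)}(i')-\one_{A_l(s)}(i)\big).
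\end{equation}

\paragraph{Freeze the slow chains.} Call chain $l$ \emph{slow} if $b_l\ge w/\gamma$. With probability at least $1-2\gamma$, no slow chain rings during $I$. Among chains $1,\dots,j$, those that are not slow are $j$ and possibly $j-1$, because $T^2b_j\ge T\gamma^2w\ge w/\gamma$.

Starting from a calm state, a chain $l\le j$ draws within $w$ steps with probability at most $w\pi_l/b_l\le T/(k\gamma^4)\le\gamma$. Starting from any state, this probability is at most $2\gamma$.

\paragraph{Case 1: some non-slow chain $l\le j$ is not calm at time $t$.} Take the smallest such $l$. With probability at least $1-3\gamma$, independently of chain $l$, the chains before $l$ keep their values throughout $I$. On this event, rename the models so that the product of these values is the identity.

Let $u=\lceil\min\{b_l,w\}/4\rceil$. Then $u\ge\gamma b_l/4$ and $3u-2\le w$. Consider the following event for chain $l$: it rings exactly once in the first $3u-2$ steps of $I$; this ring is in the first $u$ steps and draws some $\tau$ with $i\notin\tau A$; and there is no later draw in $I$. By~\eqref{eq:displace} and $(1-1/b_l)^{3u-3}\ge1/4$, this event has probability at least $\frac u{4b_l}\gamma\delta\theta(1-2\gamma)$.

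On this event, a model $i'\in\tau A\cap A$ lies in $A_l(s)$ from the ring to the end of $I$, and $i$ is absent for at least $2u-1$ of these steps. At most $u-1$ steps precede the ring, so $D_l\ge u$. Also $8b_l/T\le32\gamma^2u\le\gamma u/2$. By \eqref{eq:average} and~\eqref{eq:scales},
\[
 \mathcal R\ge\frac1w\cdot\frac12\cdot\frac{u\gamma\delta\theta}{4b_l}\cdot\frac{\gamma u}2
 \ge\frac{\gamma^5b_l}{768w}\ge\frac{\gamma^7}{768T}\ge\frac1k.
\]

\paragraph{Case 2: all non-slow chains $l\le j$ are calm at time $t$.} With probability at least $1-3\gamma$, the chains before $j$ keep their values, and we rename the models as above. For $s\in[w]$, consider the event that chain $j$ draws exactly once in $I$, at time $t+s$, and that the drawn $\tau$ has $i\notin\tau A$. These events are disjoint.

The probability that the first draw is of this kind is at least $(1-\gamma)\pi_j\delta\theta/b_j$. The time $G\ge1$ until the next ring is geometric with mean $b_j$. Given $G$, there is no later draw in $I$ with probability at least $1-2\gamma$. Comparing $i$ with a model in $\tau A\cap A$ then gives $D_j\ge\min\{G,w-s+1\}$. Moreover,
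\[
 \sum_{r=1}^w\E\min\{G,r\}=\sum_{r=1}^wb_j\big(1-(1-1/b_j)^r\big)\ge b_j(w-b_j+1)\ge(1-\gamma)b_jw,
\]
and $8b_j/T\le\gamma\beta_jb_j$. Summing over $s$ in~\eqref{eq:average} yields
\[
 \mathcal R\ge(1-6\gamma)\frac{\pi_j\delta\theta}{b_j}\cdot(1-2\gamma)\beta_jb_j
 \ge(1-10\gamma)\frac\theta k,
\]
where the last step uses $\pi_j\delta\beta_j\ge(1-\gamma)^2/k$.
\end{proof}

\subsection{Non-Adaptive Learners}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
For each $l\in[k]$, partition $\mathbb Z$ into blocks of length $b_l$ with a uniform offset. Mark each such block with probability $\pi_l=1-\beta_{k-l}/\beta_{k-l+1}\le1/(k\gamma)$, and give it a uniform label in $[m]$. All these choices are independent. At time $s$, find the longest marked block containing $s$. The model named by its label gains $1$ and the others gain $0$. If there is no such block, every model gains $1/m$. As the learner is non-adaptive, we may fix its window $I$, of level $j$.

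\paragraph{Isolate one marked block.} In expectation, at most $1+w/b_l$ blocks of level $l$ meet $I$. By Jensen's inequality and~\eqref{eq:scales}, the probability that no marked block of a level $l<j$ meets $I$ is at least
\[
 \prod_{l<j}(1-\pi_l)^{1+w/b_l}\ge\beta_{k-j+1}e^{-2T/(k\gamma^3)}\ge(1-\gamma)\beta_{k-j+1}.
\]
Let $\mathcal E$ be the event that this happens, that exactly one marked block of level $j$ meets $I$, and that this block lies inside $I$. The expected number of level-$j$ blocks inside $I$ is $(w-b_j+1)/b_j\ge(1-\gamma)w/b_j$. At most $3T/\gamma^2\le\gamma/\pi_j$ such blocks meet $I$. Hence
\[
 \Pr[\mathcal E]\ge(1-\gamma)^3\beta_{k-j+1}\pi_j\frac w{b_j}=(1-\gamma)^4\frac w{kb_j}.
\]

\paragraph{Compare with its label.} Condition on any offsets and marks for which $\mathcal E$ holds. The label $i^*$ of the isolated block is uniform and independent of the other labels. So the expected total gain of $i^*$ on $I$ is $b_j+(w-b_j)/m$.

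The learner's model is independent of the labels of blocks that start after time $t$. The other marked blocks that meet $I$ have level greater than $j$, and together cover at most $b_j/T$ of its steps. So the learner's expected total gain is at most $w/m+b_j/T$. The difference is at least $(1-\gamma)(1-1/m)b_j$. Multiplying by $\Pr[\mathcal E]/w$ completes the proof.
\end{proof}

\subsection{Many Models}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
For each $l\in[k]$, split $[T^k]$ into consecutive blocks of length $b_l$. Independently for each model and each level-$l$ block, declare the block \emph{spoiled} for that model with probability $1-\beta_{l-1}/\beta_l$. A model gains $1$ at time $s$ if no block containing $s$ is spoiled for it, and gains $0$ otherwise.

Let $S_t$ be the set of models that gain $1$ at time $t$, with $S_0=[m]$. For $t\ge1$, its size is binomial with mean $\gamma m$. By Chernoff's bound, $|S_t|\ge\gamma m/2$ for all $t<n$, except with probability $ne^{-\gamma m/8}\le\gamma$. The history at time $t$ is the status of all blocks that meet $[t]$; the other blocks are \emph{new}. Fix a history with $|S_t|\ge\gamma m/2$, a window $I$ of level $j$, and a model $i$.

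\paragraph{A clean rival exists.} Call a model in $S_t\setminus\{i\}$ \emph{clean} if no new block of level at most $j$ that meets $I$ is spoiled for it. By~\eqref{eq:scales}, each candidate is clean independently with probability at least
\[
 \prod_{l\le j}(\beta_{l-1}/\beta_l)^{1+w/b_l}\ge\gamma e^{-2T/(k\gamma^3)}\ge\gamma m^{-2\gamma}.
\]
There are at least $\gamma m/4$ candidates, and $m^{1-2\gamma}\ge\gamma^{-3}$. So a clean model exists with probability at least $1-e^{-1/(4\gamma)}\ge1-\gamma$, independently of the status of the new blocks for $i$. Let $i^*$ be the first clean model.

\paragraph{The rival is better.} Condition further on the status of all blocks of level at most $j$. A block that meets $I$ and is not new contains $t$, so it is not spoiled for $i^*$. Only new blocks of level greater than $j$ can therefore harm $i^*$, and they harm $i$ with the same probabilities. Thus the expected gain of $i^*$ is at least that of $i$ at every step of $I$. In a new level-$j$ block that is spoiled for $i$, it is larger by $\beta_j$.

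New level-$j$ blocks cover at least $w-b_j+1\ge(1-\gamma)w$ steps of $I$. Given the history, the expected excess risk is thus at least $(1-\gamma)^2(\beta_j-\beta_{j-1})=(1-\gamma)^3/k$. Accounting for the exceptional histories leaves $(1-\gamma)^4/k$.
\end{proof}

\section{Proof of the Littlestone Lower Bound}\label{sec:ldim-lower}

We treat the two terms of the rate separately.

\begin{lemma}\label{lem:three}
Every binary class with $|\F|\ge3$ has $R(\F,n)=\Omega(\ln\ln n/\ln n)$.
\end{lemma}

\begin{proof}
Take three distinct models, a point $\xi_1$ on which they do not all agree, and a point $\xi_2$ separating the two that agree on $\xi_1$. Then $\F$ realizes three or four sign patterns on $(\xi_1,\xi_2)$. We use only these two points.

\paragraph{Three patterns.} After flipping labels, we may assume that the patterns are $(1,1)$, $(-1,1)$ and $(1,-1)$. Given $x\in[0,1]^3$, draw $c$ uniformly from $\{1,2\}$ and give $\xi_c$ a random label with mean $x(c+1)-x(1)$. The vector of expected losses of the patterns is $x/2$ plus a multiple of $\one$.

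A learner for three models can perform this sampling independently at each step and imitate a learner for $\F$. The samples in the window are independent of the decision, and an expected minimum is at most the minimum of the expectations. Hence $R_3(n)\le2R(\F,n)$, and Theorem~\ref{thm:main} applies.

\paragraph{Four patterns.} Number the patterns cyclically around the square. Each adjacent pair is exactly the set of patterns that are correct on one of the four labeled points. Apply Lemma~\ref{lem:perm} with $m=4$, with $\nu$ uniform over the two rotations $i\mapsto i\pm1\pmod4$, and with $V=\{x:x(i+2)=-x(i)\}$ and $\delta=1$. Every $A(s)$ is an adjacent pair, so the gain vectors come from labeled points. The choice $\gamma=10^{-3}$, $T=\lfloor\sqrt{\ln n}\rfloor$ and $k=\lceil\ln n/\ln T\rceil$ proves the claim for large $n$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\F$ be a binary class of Littlestone dimension $d$. If $k\ge1$ and $T\ge100$ are integers with $kT\le d$ and $n\le T^k$, then $R(\F,n)\ge1/(50k)$.
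\end{lemma}

\begin{proof}
View the time steps as leaves of an ordered $T$-ary tree of depth $k$, and identify a node at depth $l$ with its interval of $b_l=T^{k-l}$ steps. For a non-root node $v$, let $P(v)$ consist of $v$, its non-root ancestors, and all left siblings of these nodes. Order $P(v)$ by depth and then from left to right. It has at most $kT$ elements, and for each $v'\in P(v)$, the list $P(v')$ is its initial segment ending at $v'$.

\paragraph{The hard instance.} Fix a shattered tree of depth $kT$. Give each non-root node $v$ of the time tree an independent uniform label $y_v\in\{\pm1\}$. Let $\xi_v$ be the point of the shattered tree reached by following the labels of $P(v)\setminus\{v\}$. The labeled points of $P(v)$ form a path from the root of the shattered tree. So they agree with some $f_v\in\F$, which we choose as a function of the labels of $P(v)$ alone. The data point at time $s$ is $(\xi_v,y_v)$, where $v$ is chosen independently and uniformly among the $k$ non-root nodes containing $s$.

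\paragraph{A family of comparators.} The history at time $t$ consists of the choices made for times up to $t$ and the labels of the nodes that meet $[t]$. The other nodes are \emph{new}. Fix a history, a window $I$ of length $w$, and a model $\hat f$, with conditional expected excess risk $\mathcal R$. Given all labels, the expected average loss of a model $f$ on $I$ is
\[
 \frac12-\frac1{2kw}\sum_v|v\cap I|\,y_vf(\xi_v).
\]
For $f=\hat f$, each new node contributes zero to this sum in expectation. For $f=f_{v^*}$, with $v^*$ fixed, the same is true of each new node outside $P(v^*)$, while each $v\in P(v^*)$ contributes $|v\cap I|$.

If $t=0$, the last child of the root serves as $v^*$ and gives $\mathcal R\ge1/(2k)$. Suppose that $t\ge1$. Let $u_l$ be the node at depth $l$ containing $t$, and let $a_l=|u_l\cap I|$, so that $w=a_0\ge\dots\ge a_k=0$. All other nodes that meet $I$ are new. Therefore, for every $v^*$,
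\begin{equation}\label{eq:comparator}
 2kw\mathcal R\ge\sum_{\text{new }v\in P(v^*)}|v\cap I|-2\sum_{l\ge1:\,u_l\notin P(v^*)}a_l.
\end{equation}
We find a $v^*$ for which the right-hand side is at least $w/25$. Choose $j\in[k]$ with $b_j\le w\le b_{j-1}$. Let $a=a_{j-1}$ and $r=\sum_{l>j}a_l\le2w/T\le w/50$.

\paragraph{Case 1: $a\ge w/6$.} When $v^*$ is the last child of $u_{l-1}$, the right-hand side of~\eqref{eq:comparator} equals $g_l\coloneqq a_{l-1}-a_l-2\sum_{l'>l}a_{l'}$. If $j=k$, then $g_k=a$. Otherwise $g_j+g_{j+1}\ge a-4r\ge2w/25$, so one of these two choices works.

\paragraph{Case 2: $a<w/6$.} Here $j\ge2$. Let $v^*$ be the node at depth $j-1$ that starts at time $t+a+1$. It contains the last $w-a$ steps of $I$. Let $q\ge1$ be the number of depths $l\le j-1$ at which the node containing $v^*$ differs from $u_l$. At each such depth, that node is new and covers $w-a$ steps of $I$, and $a_l=a$. At the other depths $1\le l\le j-1$, we have $u_l\in P(v^*)$. Since $a_j\le a$, the right-hand side of~\eqref{eq:comparator} is at least
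\[
 q(w-3a)-2a-2r\ge w-5a-2r\ge w/25.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ldim}]
If $d<\ln^2n$, Lemma~\ref{lem:three} suffices. If $\ln^2n\le d<\infty$, apply Lemma~\ref{lem:tree} with $T=\lfloor\sqrt d\rfloor$ and $k=\lceil\ln n/\ln T\rceil\le\sqrt d$. This gives $R(\F,n)=\Omega(\min\{1,\ln d/\ln n\})$, and $\ln d\ge2\ln\ln n$. If $d=\infty$, apply it with $k=1$ and $T=n$.
\end{proof}

\end{document}
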